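# Retiming Singular Actuators: Exact Following of Hoverable Piecewise-Analytic Paths through Thrust Reversals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidirectional propeller with bounded motor torque cannot reverse its thrust with nonzero slope. This breaks the classical argument that a statically feasible path can be executed by slowing down uniformly. We show that the conclusion of that argument survives for piecewise-analytic paths.

The main result is a retiming theorem for actuator states that depend on the path coordinate and finitely many of its derivatives. The dependence must be Hölder continuous and semialgebraic or, more generally, definable in an o-minimal structure. Some monotone rest-to-rest timing then makes any prescribed number of derivatives of the actuator state continuous and small, uniformly over definable families.

Consequently, in the quasi-steady propeller model, a fully actuated vehicle with analytic dynamics can exactly follow every piecewise-analytic path along which it can hover with margin. No spare rotor is needed. For paths of unit parameter length in a fixed compact hoverable set, made of $N$ arcs from a compact analytic family, time $O(N^{3/4})$ suffices under torque limits and $O(N^{5/6})$ under voltage limits. A six-rotor example attains both exponents. Smoothness alone is insufficient: every six-rotor rigid body that hovers with margin in all attitudes, and is fully actuated, has a $\mathcal C^\infty$ path that it cannot follow in finite time.

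## I. Introduction

Robot motions are commonly planned in two stages: a geometric path is chosen, and a timing is then assigned to it [1], [2]. This separation rests on time scaling [3]. If a fully actuated robot can rest at every point of a path with some input margin, it can traverse the path by moving slowly enough. The same principle holds for differentially flat systems whose inputs depend continuously on the flat output and its derivatives [4].

Omnidirectional aerial robots with bidirectional propellers [5], [6] fall outside this principle. Rotor speed is the signed square root of thrust, and motor torque depends on the derivative of that speed. Ali, Gabellieri, and Franchi [7] showed that a thrust reversal with nonzero slope requires unbounded torque, however small the slope. They proposed flattening or retiming reversals and left reference generation for complete vehicles open.

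Franchi and Mizzoni [8] then proved that redundant rotors are necessary for reproducing every smooth wrench trajectory. They gave a local repair when the rotors that keep spinning span the wrench space, and a positive lower bound on the wrench error without redundancy.

These results prescribe the wrench as a function of time. In inspection, machining, and flight through narrow spaces, the path often matters more than its schedule. It is therefore natural to ask whether reversals restrict *where* a vehicle can move. Flattening each thrust separately does not settle this, because it takes the vehicle off its path. A single scalar timing must regularize all rotors at once.

The closest tools concern singular functions of the path coordinate $s$ alone. They include Puiseux reparametrization at kinematic singularities [9] and the uniform Yomdin–Gromov lemma [10]–[12]. Thrust also depends on $\dot s$ and $\ddot s$, so a change of timing moves its zeros and can create new ones. A flat crossing requires high-order contact with a solution of a differential equation. To meet given motor limits, the estimates must also remain uniform as the motion slows and these equations degenerate.

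We prove a reparametrization theorem that allows dependence on derivatives of any finite order. To our knowledge, no such version of the Yomdin–Gromov lemma was available. The paper makes four contributions:

- We establish uniform rest-to-rest retiming for Hölder definable actuator maps; see Theorem 1.
- We deduce that strict static feasibility implies exact path following for continuous, globally subanalytic actuator maps; see Corollary 1.
- We bound the traversal time of hoverable piecewise-analytic paths for fully actuated vehicles with bidirectional propellers; see Theorem 2.
- We show that the time exponents are optimal and that the result fails for $\mathcal C^\infty$ paths; see Theorem 3.

## II. System Model and Path Normal Form

*1) Vehicle and motor dynamics.* Let the configuration $q$ belong to a real-analytic manifold $\mathcal Q$. In local coordinates,

$$
M(q)\ddot q+D(q,\dot q)+g(q)=B(q)f,\qquad f_i=\omega_i|\omega_i|,\quad i=1,\dots,n. \tag{1}
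$$

The data are analytic, $M$ is positive definite, $D(q,0)=0$, and $B$ has full row rank. Thrust coefficients are absorbed into $B$. A vehicle without spare rotors has square $B$. As in the quasi-steady allocation model of [8], inflow and the effect of rotor angular momentum on the body are neglected.

Each motor follows the model of [7],

$$
J_r\dot\omega_i=k_t\iota_i-b_r\omega_i-c_\tau\omega_i|\omega_i|,\qquad
L_a\dot\iota_i=V_i-R_a\iota_i-k_e\omega_i, \tag{2}
$$

where $\iota_i$ is the current, $b_r\ge0$, and the other constants are positive. The input $u_i$ is either the torque $k_t\iota_i$ (motor order $k=1$) or the voltage $V_i$ (motor order $k=2$). It must lie in $\mathbb U=[-\underline u,\overline u]$, with $\underline u,\overline u>0$. In both cases,

$$
u_i=U(\omega_i,\dots,\omega_i^{(k)}) \tag{3}
$$

for a continuous function $U$.

Starting from a steady state, admissible inputs keep the motor state uniformly bounded. Indeed, $\omega_i^2$ for $k=1$, and $J_r\omega_i^2/k_t+L_a\iota_i^2/k_e$ for $k=2$, decrease outside a compact set. Hence (2) gives

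$$
|\omega_i^{(j)}|\le C\quad\text{almost everywhere},\qquad 0\le j\le k. \tag{4}
$$

The thrusts sustainable with margin form a bounded open interval containing zero,

$$
\mathbb F=\{\omega|\omega|:U(\omega,0,\dots,0)\in\operatorname{int}\mathbb U\}=(f_{\min},f_{\max}).
$$

Call $q$ *hoverable* if $B(q)f=g(q)$ for some $f\in\mathbb F^n$. These configurations form an open set $\mathcal Q_0$. Among such $f$, let $f^0(q)$ maximize $\sum_i\log[(f_i-f_{\min})(f_{\max}-f_i)]$. This function has negative definite Hessian, so $f^0$ is unique and, by the implicit function theorem, analytic on $\mathcal Q_0$.

*2) Paths and timings.* A *timing* of duration $T$ for a path $\gamma:[0,\ell]\to\mathcal Q$ is a nondecreasing $\mathcal C^2$ function $s:\mathbb R\to[0,\ell]$, with $s=0$ for $t\le0$ and $s=\ell$ for $t\ge T$. It is *reproducible* if $q=\gamma\circ s$ solves (1)–(2) with measurable inputs in $\mathbb U$ and with the motors at steady state for $t\le0$.

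A *piecewise-analytic* path is continuous and has finitely many pieces, each analytic on a neighborhood of its closed parameter interval.

*3) Path normal form.* Along an analytic piece, choose $f=f^0(q)+B^+(q)(M\ddot q+D)$, where $B^+$ is the pseudoinverse. Then

$$
f=F(s,\dot s,\ddot s)=a(s)\ddot s+b(s,\dot s)+f^0(\gamma(s)),\qquad
\omega_i=\operatorname{sign}(F_i)\sqrt{|F_i|}, \tag{5}
$$

with $b(s,0)=0$. For square $B$, this is the only choice.

Suppose that $B$ is square and $f_i^0\circ\gamma$ has a simple interior zero. If a smooth timing $\sigma$ has positive speed there, the thrust along $\sigma(t/T)$ has a simple zero for every large $T$. This contradicts (4), so uniform slowing fails.

We therefore study the general relation

$$
\zeta=\Phi[s],\qquad \Phi[s](t):=\Phi\bigl(s(t),\dot s(t),\dots,s^{(d)}(t)\bigr), \tag{6}
$$

where $\zeta$ is an actuator state and $\Phi$ need not be differentiable. The goal is to make the first $k$ derivatives of $\zeta$ exist and be small.

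## III. Reproducible Timings for Singular Actuators

Fix an o-minimal structure on the real field. The word *definable* may be read as "semialgebraic" or as "globally subanalytic." The latter class includes analytic functions restricted to compact boxes. A definable family is a family of sets or maps defined jointly with finitely many real parameters. We use four standard facts.

- **(D1) Cell decomposition [14].** For any finite smoothness order, $\mathbb R^l$ has a finite cylindrical cell decomposition such that finitely many given definable sets are unions of cells, and given definable maps have that smoothness on each cell. Over each cell of the induced decomposition of $\mathbb R^{l-1}$, the cells are disjoint graphs of definable functions of that smoothness and the bands they delimit. In particular, a definable set is null if and only if it is nowhere dense, and null definable subsets of $\mathbb R$ are finite.
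- **(D2) Uniform finiteness [14].** The sets of a definable family have a bounded number of connected components.
- **(D3) Limits [15], [16].** A Hausdorff limit of a sequence from a bounded definable family of nonempty compact sets is definable.
- **(D4) Łojasiewicz inequality [14].** A continuous globally subanalytic map on a compact set is Hölder continuous.

The construction first finds a broken timing that avoids the singularities, with jumps much smaller than the time allowed for them. It then treats each jump as a rescaled copy of the original problem. Obtaining one step by compactness and iterating it over scales is a familiar method in regularity theory; see, e.g., [13].

Throughout this section, $d,k\ge1$ are arbitrary integers and $0<\beta\le1$. Fix integers

$$
K=k+1,\qquad r=d+K,\qquad \kappa\ge d+(K+1)/\beta,\qquad L=\kappa+d+1. \tag{7}
$$

Thus $\kappa\ge r+1$. Let $\mathcal P$ be the space of polynomials of degree at most $L$. The *$j$-jet* of $y$ at $t$ is $(t,y(t),\dots,y^{(j)}(t))\in\mathbb R^{j+2}$. "Constant sign" includes being identically zero.

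The first lemma uses the partition by signs of derivatives from [10], [11].

**Lemma 1 (Bounds away from a limiting singular set).** *Let $\Psi_\nu:\mathbb R^l\to\mathbb R^n$ be a sequence from one definable family, uniformly bounded on compact sets. After passing to a subsequence, there is a closed, nowhere dense, definable set $\Sigma$ with the following property. Every compact set disjoint from $\Sigma$ has a neighborhood on which the $\Psi_\nu$, for large $\nu$, are uniformly bounded in $\mathcal C^K$.*

*Proof.* Let $X_\nu$ consist of the points having no neighborhood on which $\Psi_\nu$ is $\mathcal C^{K+1}$ and all partial derivatives of its components, up to order $K+1$, have constant sign. These sets belong to a definable family. They are closed, and null by (D1).

Map $\mathbb R^l$ onto $(-1,1)^l$ by a semialgebraic homeomorphism. Let $Y_\nu$ be the image of $X_\nu$ together with the boundary of the cube. A subsequence converges in Hausdorff distance to a set $Y$, which is definable by (D3).

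To see that $Y$ is null, thicken $Y_\nu$ by $[-\eta,\eta]$, $\eta\le1$, in each coordinate direction in turn. By (D2), at each stage every line in the current direction meets the current set in a bounded number of intervals. By Fubini's theorem, the final volume is $O(\eta)$, uniformly in $\nu$. The thickened set contains $Y$ for large $\nu$, so $Y$ is null.

Let $\Sigma$ be the preimage of $Y$. A closed ball disjoint from $\Sigma$ misses $X_\nu$ for large $\nu$. On this ball, each partial derivative $v$ of order less than $K$ is convex or concave along coordinate lines. Hence $|\partial_iv(x)|\le2\sup|v|/\eta$, with the supremum taken over the segment from $x-\eta e_i$ to $x+\eta e_i$. Induction on the order, on successively smaller balls, gives the bounds. A finite cover completes the proof. ∎

We next define the broken timings. Let $p,\bar p\in\mathcal P$. An *$\varepsilon$-chain from $p$ to $\bar p$* in an interval $I$ consists of:

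- disjoint compact intervals $J_1<\dots<J_m$ of positive length in the interior of $I$, called *gaps*, with $m\ge2$;
- functions $s_0=p,s_1,\dots,s_m=\bar p$, where each *inner function* $s_i$, $0<i<m$, is $\mathcal C^r$ on the convex hull of $J_i\cup J_{i+1}$.

On $J_i$, both $s_{i-1}$ and $s_i$ must coincide with members of $\mathcal P$, and

$$
0<s_i-s_{i-1}<\varepsilon|J_i|^\kappa. \tag{8}
$$

**Lemma 2 (Chains avoiding a singular set).** *Let $\Sigma\subset\mathbb R^{d+2}$ be definable and nowhere dense. Let $p,\bar p\in\mathcal P$ satisfy $p<\bar p$ on an open interval $I$ of length at most $1/2$. There is $\Lambda\ge0$ such that, for every $\varepsilon>0$, some $\varepsilon$-chain from $p$ to $\bar p$ in $I$ has inner functions with derivative greater than $-\Lambda$ and with all $d$-jets outside $\Sigma$.*

*If $\Sigma=\mathbb R\times\Sigma'$ and $p,\bar p$ are nondecreasing on $I$, one can take $\Lambda=0$.*

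*Proof.* Take a $\mathcal C^{L+1}$ cell decomposition compatible with $\Sigma$, in the coordinate order $(t,x_0,\dots,x_d)$. If $\Sigma=\mathbb R\times\Sigma'$, take the product of $\mathbb R$ with a decomposition for $\Sigma'$. Let $O_j\subset\mathbb R^{j+2}$ be the union of the open cells of the induced decomposition. Its complement is null, and $O_d\cap\Sigma=\emptyset$.

We prove by induction on $j$ that, for every $\varepsilon$, there is an $\varepsilon$-chain whose inner functions have derivative greater than $-\Lambda$ and $j$-jets in $O_j$. Fix a smooth $\chi:\mathbb R\to[0,1]$, equal to one on $[-1,1]$ and supported in $(-2,2)$. Below, $h$ is small and $\delta=h^{\kappa+1}$.

*Base case.* Choose a compact subinterval of positive length inside an open cell of the $t$-axis. Shrink it so that $\xi-p$ and $\xi-\bar p$ have constant sign for each graph $x_0=\xi(t)$ over it. List $p$, the graphs strictly between $p$ and $\bar p$, and $\bar p$ as

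$$
p=\xi_1<\xi_2<\dots<\xi_m=\bar p.
$$

Choose $\Lambda\ge0$ with $\dot\xi_i\ge-\Lambda$ for all $i$. In the special case of the statement, the intermediate graphs are constant, so $\Lambda=0$ works.

Fix interior times $t_1<\dots<t_m$ and set $J_i=[t_i-h,t_i+h]$. With $z_i$ the Taylor polynomial of $\xi_i$ of degree $L$ at $t_i$, define

$$
\xi_i^\pm=\xi_i+\chi\Bigl(\frac{t-t_i}{h}\Bigr)(z_i-\xi_i)+\delta(\pm1+t-t_i).
$$

The middle term is $O(h^L)=o(\delta)$ in $\mathcal C^1$, and $|t-t_i|\le1/2$. Thus, for small $h$,

$$
\xi_i<\xi_i^+<\xi_{i+1}^-<\xi_{i+1},\qquad \dot\xi_i^\pm>-\Lambda.
$$

Let $\theta_i$ be smooth and nondecreasing, zero on $J_i$ and one on $J_{i+1}$. Put $s_i=(1-\theta_i)\xi_i^++\theta_i\xi_{i+1}^-$. Its graph lies in $O_0$, and $\dot s_i>-\Lambda$. On the gaps these functions belong to $\mathcal P$, and all jumps lie in $[\delta/2,2\delta]$. Hence (8) holds for small $h$.

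*Induction step.* Let $1\le j\le d$. Call a time a *hit* of a function if its $j$-jet at that time is outside $O_j$. We remove the hits in three steps.

*Step 1: clear the existing gaps.* At a fixed time, the map taking $z\in\mathcal P$ to its derivatives of orders $0,\dots,j$ is linear and onto. By Fubini's theorem, almost every $z$ has a null set of hits. This set is definable, hence finite. By (D2), its size is at most a constant $b$ independent of $z$.

Take a chain from stage $j-1$, with $\varepsilon(2b+2)^{-\kappa}$ in place of $\varepsilon$. Add small polynomials, multiplied by cutoffs, to the inner functions so that each has at most $b$ hits on each of its gaps. All open conditions persist.

Each gap $J$ now contains a compact subinterval of length $|J|/(2b+2)$ that is free of hits of the adjacent inner functions. Replace $J$ by this subinterval and restrict the functions accordingly. The result is an $\varepsilon$-chain.

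*Step 2: make the remaining hits finite.* On the interval $[t',t'']$ between consecutive gaps, approximate the inner function in $\mathcal C^r$ by a polynomial, of any degree, with the same $r$-jets at both ends. Then add

$$
\bigl((t-t')(t''-t)\bigr)^{r+1}z(t),\qquad z\in\mathcal P.
$$

At each interior time, the derivatives of this term up to order $j$ again depend surjectively on $z$. Thus almost every small $z$ leaves finitely many hits. Neither endpoint is a hit, and the $(j-1)$-jets remain in $O_{j-1}$.

*Step 3: replace each hit by a gap.* Let $t_*$ be a hit of an inner function $s$. Its $j$-jet lies on a graph $x_j=\xi(t,x_0,\dots,x_{j-1})$ over an open cell. In a neighborhood $W$ of this jet, the complement of $O_j$ is exactly that graph. Write

$$
G[y]=y^{(j)}-\xi(t,y,\dots,y^{(j-1)}).
$$

Choose $\eta>0$ so that $[t_*-\eta,t_*+\eta]$ meets no gap and the jets of $s$ on it stay in $W$. Choose these intervals disjoint for different hits. Then $G[s]$ has nonzero constant signs $\sigma^-$ and $\sigma^+$ to the left and right of $t_*$.

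Solve $G[y]=0$ with the initial data of $s$ at $t_*$, and let $z\in\mathcal P$ be the Taylor polynomial of the solution. For $|t-t_*|\le2h$, (7) gives

$$
G[z]=O(h^{L+1-j})=o(\delta).
$$

Let $c$ be the value of $\partial\xi/\partial x_0$ at the hit, and define

$$
z^\pm=z+\delta\Bigl(\pm1+\sigma^\pm(1+|c|)\frac{(t-t_*)^j}{j!}\Bigr).
$$

Uniformly for $|t-t_*|\le2h$,

$$
G[z^\pm]=\delta\bigl(\sigma^\pm(1+|c|)\mp c+o(1)\bigr),\qquad
z^+-z^-=\delta(2+o(1)).
$$

For small $h$, therefore, $G[z^\pm]$ has sign $\sigma^\pm$, and $(z^-,z^+)$ satisfies (8) on the new gap $J=[t_*-h,t_*+h]$.

To connect $z^+$ to $s$, set $\chi_h(t)=\chi((t-t_*)/h)$ and solve

$$
G[y]=\chi_hG[z^+]+(1-\chi_h)G[s] \tag{9}
$$

on $[t_*-h,t_*+\eta]$, with the initial data of $z^+$ at $t_*$. The right-hand side has sign $\sigma^+$ throughout, and uniqueness gives $y=z^+$ on $J$.

As $h\to0$, the right-hand side of (9) tends uniformly to $G[s]$, and the initial data tend to those of $s$. By continuous dependence, $y$ exists on the whole interval and $y-s\to0$ in $\mathcal C^j$. It is $\mathcal C^r$, since $\xi$ is $\mathcal C^{L+1}$ and $s$ is polynomial here.

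Blend $y$ into $s$ on $[t_*+\eta/2,t_*+\eta]$ with a cutoff independent of $h$. There $|G[s]|$ is bounded away from zero, so the blend has no hit for small $h$. Connect $z^-$ to $s$ in the same way, backward in time.

The two new inner functions are $\mathcal C^j$-close to $s$. On the modified interval their jets therefore stay in $W$. Since $j\ge1$, their derivatives remain greater than $-\Lambda$. Treating every hit completes the induction. ∎

Now let $\mathcal G$ be a definable family of maps $\Phi:\mathbb R^{d+1}\to\mathbb R^n$. Call a member *normalized* if $|\Phi(x)-\Phi(y)|\le|x-y|^\beta$ for all $x,y$.

A pair $p,\bar p\in\mathcal P$ is *admissible* for $\Phi$ on a compact interval $I$ of length $h\in(0,1]$ if, on $I$, both polynomials are nondecreasing, $0<\bar p-p\le h^\kappa$, and $\Phi[p]$ is $\mathcal C^K$. Write $\|y\|_j=\max_{1\le i\le j}\sup|y^{(i)}|$. The supremum is over the domain of $y$, which is $I$ for $p$ and $\Phi[p]$.

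**Lemma 3 (One uniform step).** *There is $C_0$ such that, for every normalized $\Phi\in\mathcal G$ and every admissible pair on an interval $I$ of length $h$, there is a $1$-chain from $p$ to $\bar p$ in $I$ with gaps of length at most $h/2$. Each inner function $s$ is increasing, $\Phi[s]$ is $\mathcal C^K$, and*

$$
\|s\|_r\le\|p\|_r+C_0h,\qquad \|\Phi[s]\|_K\le\|\Phi[p]\|_K+C_0h. \tag{10}
$$

*Proof.* Otherwise, for each $\nu$ there are data $\Phi_\nu,p_\nu,\bar p_\nu$ on $I_\nu=[t_\nu,t_\nu+h_\nu]$ for which $C_0=\nu$ fails. Set $t=t_\nu+h_\nu\tau$ and

$$
\rho_\nu=\max_{I_\nu}(\bar p_\nu-p_\nu),\qquad
P_\nu(\tau)=\frac{p_\nu(t)-p_\nu(t_\nu)}{\rho_\nu},\qquad
E_\nu(\tau)=\frac{\bar p_\nu(t)-p_\nu(t)}{\rho_\nu}.
$$

Along a subsequence, $E_\nu\to E\in\mathcal P$, with $E\ge0$ and $\max E=1$ on $[0,1]$. We may also assume one of the following cases. In each, we choose a center $c_\nu\in\mathcal P$ and an open interval $I_0\subset(0,1)$ of length at most $1/2$ on which $E>0$.

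*Case A: $P_\nu$ converges to some $P$.* Take the constant center $c_\nu\equiv p_\nu(t_\nu)$.

*Case B: $P_\nu(1)\to\infty$.* Take $c_\nu=p_\nu$. A subsequence of $P_\nu/P_\nu(1)$ converges to a nonconstant polynomial that is nondecreasing on $[0,1]$. We can therefore choose $I_0$ so that $\inf_{I_0}P_\nu'\to\infty$.

Use the change of variables

$$
s(t)=c_\nu(t)+\rho_\nu\sigma(\tau). \tag{11}
$$

The rescaled pairs converge to $(P,P+E)$ in Case A and to $(0,E)$ in Case B. For $y=(y_0,\dots,y_d)$, define

$$
\Psi_\nu(\tau,y)=h_\nu^{-K-1}\Bigl[\Phi_\nu\bigl((c_\nu^{(i)}(t)+\rho_\nu h_\nu^{-i}y_i)_{i=0}^d\bigr)-\Phi_\nu[c_\nu](t)\Bigr].
$$

These maps belong to one definable family. Since $\rho_\nu\le h_\nu^\kappa$, (7) gives $|\Psi_\nu(\tau,y)|\le|y|^\beta$.

Apply Lemma 1 to obtain $\Sigma$. In Case A the maps do not depend on $\tau$, so we apply it in $\mathbb R^{d+1}$ and obtain $\Sigma=\mathbb R\times\Sigma'$. Lemma 2 gives one fixed $1$-chain in $I_0$ between the limiting polynomials, with $\Lambda=0$ in Case A.

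Because (8) is strict, the same inner functions form a chain between the rescaled polynomials for all large $\nu$. Transform it back by (11). A gap $J$ acquires length $h_\nu|J|\le h_\nu/2$, and its jump is less than $\rho_\nu|J|^\kappa\le(h_\nu|J|)^\kappa$. We thus obtain a $1$-chain in $I_\nu$.

Its inner functions are increasing. In Case A this follows from $\Lambda=0$. In Case B it follows, for large $\nu$, from $\dot s=(\rho_\nu/h_\nu)(P_\nu'+\sigma')$.

The jets of the fixed inner functions form a compact set disjoint from $\Sigma$. These functions are $\mathcal C^{d+K}$, so Lemma 1 bounds the first $K$ derivatives of

$$
\tau\mapsto\Psi_\nu\bigl(\tau,\sigma(\tau),\dots,\sigma^{(d)}(\tau)\bigr)
$$

independently of $\nu$. Returning to $t$ gives $\|\Phi_\nu[s]-\Phi_\nu[c_\nu]\|_K\le Ch_\nu$. Likewise $\|s-c_\nu\|_r\le Ch_\nu$, because $\kappa\ge r+1$.

The center is either constant or equal to $p_\nu$. Hence (10) holds with a constant independent of $\nu$, a contradiction. ∎

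Iterating this step gives the main result.

**Theorem 1 (Uniform retiming).** *Fix integers $d,k\ge1$ and constants $0<\beta\le1$, $H>0$. Consider a definable family of maps*

$$
\Phi:[0,\ell]\times[-1,1]^d\to\mathbb R^n,
$$

*where $\ell\in(0,1]$ may depend on the member. There is $C\ge1$ with the following property. For every member satisfying $|\Phi(x)-\Phi(y)|\le H|x-y|^\beta$, and every $\Theta\ge C$, there is a timing $s\in\mathcal C^{d+k}(\mathbb R)$ from $0$ to $\ell$, of duration*

$$
T=\Theta\,\ell^{1/(d+k/\beta)},
$$

*such that $\Phi[s]\in\mathcal C^k(\mathbb R)$ and*

$$
|s^{(j)}|\le C\Theta^{-j}\quad(1\le j\le d+k),\qquad
|(\Phi[s])^{(j)}|\le C\Theta^{-j}\quad(1\le j\le k). \tag{12}
$$

*Proof.* We first treat a normalized member $\Phi$ of a family $\mathcal G$ as above. We construct a timing from $0$ to $1$, of duration one, with $\|s\|_{d+k}$ and $\|\Phi[s]\|_k$ bounded independently of $\Phi$.

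*Iteration.* At level zero, take the constants $0$ and $1$, separated by the gap $[0,1]$. They form an admissible pair. To pass to the next level, insert a chain from Lemma 3 into every current gap. The pairs on the new gaps are again admissible.

Level $\nu$ has finitely many gaps, each of length at most $2^{-\nu}$. Summing (10) over the levels shows that every function $y$ in the construction satisfies

$$
\|y\|_r\le2C_0,\qquad\|\Phi[y]\|_K\le2C_0. \tag{13}
$$

*Passage to the limit.* Fix a smooth nondecreasing step on $[0,1]$, zero near $0$ and one near $1$. Let $\theta_J$ be its rescaling to an interval $J$.

Outside the gaps of level $\nu$, let $y_\nu$ follow the current functions and let $\zeta_\nu=\Phi[y_\nu]$. On a gap $J$ of length $h$, with pair $(p,\bar p)$, set

$$
y_\nu=p+\theta_J(\bar p-p),\qquad
\zeta_\nu=\Phi[p]+\theta_Jw,\qquad w=\Phi[\bar p]-\Phi[p].
$$

Both polynomials are nondecreasing and $\bar p>p$, so $y_\nu$ is a timing. Equivalence of norms on $\mathcal P$, rescaled to $J$, gives $|(\bar p-p)^{(j)}|\le Ch^{\kappa-j}$. Hence $y_\nu$ is uniformly bounded in $\mathcal C^r$. The Hölder condition and (7) also give

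$$
|w|\le Ch^{K+1},\qquad |\zeta_\nu-\Phi[y_\nu]|\le Ch^{K+1}\quad\text{on }J. \tag{14}
$$

By (13), $|w^{(K)}|\le4C_0$. The interpolation inequality on an interval of length $h$ yields

$$
|w^{(j)}|\le C\bigl(h^{-j}\sup|w|+h^{K-j}\sup|w^{(K)}|\bigr)\le C'h^{K-j},\qquad 0\le j\le K.
$$

By the Leibniz rule, $\|\zeta_\nu\|_K$ is uniformly bounded.

All these functions are constant on each side of $[0,1]$, with values independent of $\nu$. By the Arzelà–Ascoli theorem, along a subsequence, $y_\nu\to s$ in $\mathcal C^{d+k}$ and $\zeta_\nu\to\zeta$ in $\mathcal C^k$. By (14), $\zeta=\Phi[s]$. This proves the normalized statement.

*Scaling.* For a member of the family in the theorem, put $\lambda=\ell^{1/(d+k/\beta)}$ and $T=\Theta\lambda$, with $\Theta\ge1$. Let $\operatorname{pr}$ be the nearest-point projection onto its domain, and define

$$
\widetilde\Phi(y)=\frac{1}{H\lambda^k}\,\Phi\bigl(\operatorname{pr}(\ell y_0,\ell y_1/T,\dots,\ell y_d/T^d)\bigr).
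$$

Treating $T$ and the prefactor as free parameters places these maps in one definable family. They are normalized, because $\ell T^{-j}\le\lambda^{k/\beta}$ for $0\le j\le d$.

Take the normalized timing $\sigma$ for $\widetilde\Phi$ and set $s(t)=\ell\sigma(t/T)$. For $1\le j\le d+k$,

$$
|s^{(j)}|\le C\lambda^{d+k/\beta-j}\Theta^{-j}\le C\Theta^{-j}.
$$

When $\Theta\ge C\ge1$, the projection is therefore inactive. It follows that $|(\Phi[s])^{(j)}|\le CH\lambda^{k-j}\Theta^{-j}$ for $1\le j\le k$. Enlarging $C$ gives (12). ∎

**Remark 1 (Interpretation of Theorem 1).** The decay in (12) is the one that uniform slowing gives for a smooth actuator map. Here the shape of the timing may change with $\Theta$. No transversality or separation of singularities is assumed. For semialgebraic maps, $C$ depends only on $d,k,n,\beta,H$ and on the number and degrees of the polynomials describing the graph. It does not depend on their coefficients.

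## IV. Consequences for Motor Commands and Path References

We first state the consequence for general actuators and then specialize it to propellers.

### A. Static feasibility and bounded inputs

**Corollary 1 (Exact following with singular actuators).** *Suppose that a system follows a path on $[0,1]$ whenever its actuator state is $\zeta=\Phi[s]\in\mathcal C^k$ and its input is $u=U(\zeta,\dots,\zeta^{(k)})$. Assume that:*

1. *$\Phi$ is continuous and globally subanalytic on $[0,1]\times[-1,1]^d$, and $U$ is continuous;*
2. *the static input $U(\Phi(s,0,\dots,0),0,\dots,0)$ is interior to the admissible input set for every $s\in[0,1]$.*

*Then, for every sufficiently large $T$, the system can follow the path exactly, from rest to rest in time $T$, with continuous admissible inputs.*

*Proof.* By (D4), Theorem 1 applies with $\ell=1$ and $\Theta=T$. By (12) and uniform continuity, the difference between the input and the static input at $s(t)$ tends uniformly to zero as $T\to\infty$. The static inputs form a compact subset of the interior of the admissible set. ∎

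Unlike in [4], the input need not be a continuous, or even locally bounded, function of the derivatives of $s$. Only the actuator state must be continuous. This allows square-root force laws, which also occur in magnetic bearings [17], and continuous semialgebraic allocators with changing active constraints.

### B. Vehicles with bidirectional propellers

A *compact analytic family of arcs* is an analytic map $\Gamma$ from a neighborhood of $\Pi\times[0,1]$ to $\mathcal Q$, where $\Pi$ is a compact parameter box. An *arc* of parameter length $\ell\in(0,1]$ is a restriction $\Gamma(\pi,\cdot)|_{[0,\ell]}$. Polynomial spline pieces of bounded degree and bounded coefficients are examples, also when composed with the exponential map of $SE(3)$.

**Theorem 2 (Exact path following and traversal time).** *Consider (1)–(2), with $k=1$ or $k=2$. Fix a compact set $\mathcal K\subset\mathcal Q_0$ and a compact analytic family $\Gamma$. There is $C$ such that every continuous path in $\mathcal K$ made of arcs of $\Gamma$, with parameter lengths $\ell_1,\dots,\ell_N$, has a reproducible timing with continuous inputs and duration*

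$$
T\le C\sum_{i=1}^N\ell_i^{1/(2k+2)}. \tag{15}
$$

*If $\sum_i\ell_i=1$, then $T\le CN^{(2k+1)/(2k+2)}$. Moreover, every piecewise-analytic path in $\mathcal Q_0$ has a reproducible timing.*

*Proof.* Along $\Gamma(\pi,\cdot)$, the thrust $F$ in (5) is analytic in $(\pi,s,\dot s,\ddot s)$ wherever $\Gamma(\pi,s)\in\mathcal Q_0$. Cover the compact set $\Gamma^{-1}(\mathcal K)\cap(\Pi\times[0,1])$ by finitely many closed boxes inside $\Gamma^{-1}(\mathcal Q_0)$, and call their union $X$.

On $X\times[-1,1]^2$, the map $F$ is globally subanalytic and has bounded gradient. Restrict it to the pairs $(\pi,\ell)$ with $\{\pi\}\times[0,\ell]\subset X$, and take signed square roots. This gives a definable family of rotor-speed maps with a common Hölder constant and exponent $1/2$.

Apply Theorem 1 with $d=2$ and $\beta=1/2$. An arc is traversed in time $\Theta\ell^{1/(2k+2)}$. Its rotor speeds differ from the hover speeds by $O(\Theta^{-1/2})$, and their first $k$ derivatives are $O(\Theta^{-1})$, uniformly over the arcs. The hover inputs over $\mathcal K$ form a compact subset of $(\operatorname{int}\mathbb U)^n$. By (3), one value of $\Theta$ makes all inputs admissible for all arcs.

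At a junction, both adjacent motions are at rest with thrust $f^0$, and the first $k$ derivatives of their rotor speeds vanish. They therefore concatenate with continuous inputs, which proves (15). Concavity gives the bound in $N$. For an arbitrary piecewise-analytic path, apply the result to each piece separately. ∎

Table I compares these bounds with the limits proved in Section V.

**Table I. Worst-case traversal time over fully actuated vehicles and hoverable paths.** The middle row assumes the setting of Theorem 2, unit parameter length, and a common $\mathcal C^2$ bound.

| Path class | Ideal thrust sources | Bounded torque | Bounded voltage |
|---|---|---|---|
| One piecewise-analytic path | finite | finite | finite |
| Paths with $N$ arcs | $O(1)$ | order $N^{3/4}$ | order $N^{5/6}$ |
| One $\mathcal C^\infty$ path | finite | can be infinite | can be infinite |

*Practical reference generation.* An isolated reversal need not require a stop. Suppose a smooth timing has positive speed at $t_*$, only $f_i$ vanishes there, this zero is isolated, and $a_i(s(t_*))\ne0$ in (5).

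Replace $\omega_i$ by the smooth signal $(1-\chi_h)\omega_i$, and solve the $i$th equation of (5) for a new timing with the same data at $t_*$. Blend it into the original timing away from $t_*$, as after (9). For small $h$, the change is $\mathcal C^2$-small and the other thrusts remain nonzero, so all rotor speeds are smooth near the reversal. This local rule preserves the path, but its inputs must still be checked against $\mathbb U$.

## V. Vehicle-Level Limits of Retiming

Consider a fully actuated six-rotor rigid body of unit mass, with position $x$, attitude $R$, and body angular velocity $\Omega$:

$$
\ddot x=-g_0e_3+RF_b,\qquad \dot R=R\widehat\Omega,\qquad
\mathcal J\dot\Omega+\Omega\times\mathcal J\Omega=\tau_b,\qquad (F_b,\tau_b)=Af. \tag{16}
$$

Here $g_0>0$ and $A\in\mathbb R^{6\times6}$ is invertible. Write the first row of $A^{-1}$ as $(\alpha_F,\alpha_\tau)$.

We assume that $\alpha_F\ne0$ and that rotor 1 is stopped at some hoverable attitude $R_0$, that is, $(R_0\alpha_F)\cdot e_3=0$. After renumbering the rotors, this holds for every such vehicle that is hoverable in all attitudes.

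It also holds, with $R_0=\mathrm{Id}$, for the following vehicle with three orthogonal rotor pairs and negligible drag moments, provided $g_0/2\in\mathbb F$:

$$
\mathcal J=\mathrm{Id},\quad F_b=(f_1+f_2,\ f_3+f_4,\ f_5+f_6),\quad
\tau_b=(f_3-f_4,\ f_5-f_6,\ f_1-f_2). \tag{17}
$$

**Theorem 3 (Limits of exact path following).** *Let $k=1$ or $k=2$.*

1. ***Smooth paths.*** *Every vehicle (16) satisfying the assumption above has a hoverable $\mathcal C^\infty$ path, analytic except at its initial point, with no reproducible timing. This remains true for any larger finite input bounds.*
2. ***Optimal exponents.*** *For vehicle (17) with $g_0/2\in\mathbb F$, and any integer $m\ge2$, there are $\mathcal K$ and $\Gamma$ as in Theorem 2 and paths $\gamma_N:[0,1]\to\mathcal K$ made of $N$ arcs, uniformly bounded in $\mathcal C^m$. Every reproducible timing of $\gamma_N$ has duration at least $cN^{(2k+1)/(2k+2)}$, with $c>0$ independent of $N$.*

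*Proof.* We construct paths along which $f_1$ depends only on the path coordinate. By a rotation about the vertical, assume $R_0\alpha_F=|\alpha_F|e_1$. For a small function $\psi$ on $[0,1]$, set

$$
R(s)=R_z(s)R_y(-\psi(s))R_0,
$$

where $R_y,R_z$ are rotations about the coordinate axes. These attitudes are hoverable when $\sup|\psi|$ is small enough, and we also require $\sup|\psi|<\pi/4$.

With primes denoting derivatives in $s$, define $w$ by $R'=R\widehat w$, and let

$$
v=R\alpha_F=|\alpha_F|(\cos\psi\cos s,\ \cos\psi\sin s,\ \sin\psi).
$$

Then $v\cdot v'=0$ and $|v'|\ge|\alpha_F|\cos\psi>0$. Define the position by $x(0)=0$ and

$$
x'=-(\alpha_\tau\cdot\mathcal Jw)\frac{v}{|v|^2}
+\bigl(\alpha_\tau\cdot(w\times\mathcal Jw)\bigr)\frac{v'}{|v'|^2}. \tag{18}
$$

For any timing, $\Omega=w\dot s$, and (16) gives $f_1=a_1\ddot s+b_1\dot s^2+g_0\,v\cdot e_3$, where

$$
a_1=v\cdot x'+\alpha_\tau\cdot\mathcal Jw,\qquad
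b_1=a_1'-v'\cdot x'+\alpha_\tau\cdot(w\times\mathcal Jw).
$$

Both coefficients vanish by (18). Hence

$$
f_1=g_0|\alpha_F|\sin\psi(s). \tag{19}
$$

Suppose $s(t_*)$ is a simple zero of $\psi$. Then $\omega_1(t_*)=0$, so (4) gives $f_1=O((t-t_*)^2)$. Differentiating (19) gives $\dot s(t_*)=0$. Thus the vehicle must stop at every simple zero of $\psi$.

*Item 1.* Take $\psi(s)=\varepsilon e^{-1/s}\sin(\pi/s)$, with $\psi(0)=0$ and $\varepsilon$ small. The path has the stated regularity, and $\psi$ has a simple zero at each $1/j$.

Suppose a reproducible timing exists. Choose $t_j\in[0,T]$ with $s(t_j)=1/j$, and let $a_{\max}=\max|\ddot s|$. Since $\dot s(t_j)=0$,

$$
\frac1{j(j+1)}\le\frac{a_{\max}}2\,(t_j-t_{j+1})^2.
$$

Therefore $\sum_j(t_j-t_{j+1})$ diverges, contradicting $T<\infty$. The size of the input bounds played no role.

*Item 2.* By Hermite interpolation, choose a $1$-periodic $\mathcal C^m$ function $S$ with $S(0)=0$ and $S'(0)=1$, whose restriction to $[0,1]$ is a polynomial of degree at most $2m+1$. Put

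$$
\psi_N(s)=\varepsilon N^{-(2m+1)}S(Ns).
$$

On each interval $[j/N,(j+1)/N]$, this is a polynomial in $s-j/N$ with coefficients $O(\varepsilon)$, uniformly in $j$ and $N$.

For small $\varepsilon$, the resulting arcs belong to one compact analytic family. Its parameters are these coefficients, the initial yaw angle, and the initial position. The paths lie in one compact hoverable set. They are uniformly bounded in $\mathcal C^m$, since (18) involves no derivative of $\psi_N$ beyond the first.

Given a reproducible timing, choose $t_j\in[0,T]$ with $s(t_j)=j/N$, for $0\le j\le N$. At these times $\dot s=0$. Since $\dot s\ge0$ on $\mathbb R$, also $\ddot s=0$ there. For vehicle (17), the third component of $w$ is $\cos\psi_N$, so

$$
f_1-f_2=\frac{d}{dt}\bigl(\dot s\cos\psi_N(s)\bigr). \tag{20}
$$

By (19) and (20), both $\omega_1$ and $\omega_2$ vanish at every $t_j$.

Let $\Delta_j=t_{j+1}-t_j$. Both speeds vanish at both ends of $[t_j,t_{j+1}]$, so (4) gives $|\omega_1|,|\omega_2|\le C\Delta_j^k$ on this interval, for $k=1,2$. Integrating (20) gives $\dot s\le C'\Delta_j^{2k+1}$. Integrating once more gives

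$$
1/N\le C'\Delta_j^{2k+2}.
$$

Summing the resulting lower bounds on $\Delta_j$ over the $N$ intervals proves the claim. ∎

With ideal thrust sources in $\mathbb F$, uniform slowing traverses all the paths $\gamma_N$ in a common time and also traverses the path of item 1. Both limits are therefore caused by the motor dynamics at zero thrust.

## VI. Conclusion

For Hölder definable actuator maps, a single monotone timing can regularize all actuator states at once, even when they depend on derivatives of that timing. In the quasi-steady propeller model, a fully actuated vehicle with analytic dynamics can thus follow every hoverable piecewise-analytic path within its torque or voltage limits. Spare rotors are necessary for arbitrary wrench schedules [8], but they are unnecessary for these paths.

Reversals can still force stops. In the setting of Theorem 2, their worst-case cost has order $N^{3/4}$ or $N^{5/6}$, and on a merely smooth path it can be infinite.

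The results concern the existence of feedforward motions. The constants come from compactness and are not explicit, and the general construction is infinite. Discontinuous inverse maps, such as the tilt angle of a vectored thruster at zero thrust, are not covered. Effective constants, a finite algorithm, and feedback stabilization of the retimed motions remain open.
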